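# Generating the Patterns of a Non-Binary Expander Memory: Distance n/log n with Three Levels, Optimal for Sequential Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to produce the patterns of the non-binary associative memory of Kumar, Salavati and Shokrollahi. That memory stores the solutions $x\in\{0,\dots,S-1\}^n$ of $Hx=b$, where $H$ is the 0/1 matrix of a regular expander. Counting shows that exponentially many solutions exist, but generating them from information symbols was left open.

For every expansion factor $\beta<1$ we construct infinite families of constant-degree expanders that admit efficient generators. With three levels, sets of up to $\Omega(n/\log n)$ neurons expand, and $2^{\Omega(n)}$ patterns are generated in deterministic polynomial time. With $O(\log n)$ levels, sets of linear size expand, and a randomized network of $O(n)$ neurons and depth $O(\log n)$ generates $2^{\Omega(n)}$ patterns with failure probability at most $1/n$.

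We also prove a converse for *sequential* generators, in which the last $j$ information bits move the output in only $O(j)$ dimensions. This class contains our three-level generator and successive rounding in a lattice basis with one bit per coefficient. A sequential generator of $2^{\Omega(n)}$ patterns has minimum distance $O(S^2n/\log n)$, whatever its computing power. For a fixed alphabet, $n/\log n$ is therefore the exact order in this class.

## I. INTRODUCTION

A code is of little use unless its codewords can be produced. Over a finite field, linear algebra takes care of this. A neuron, however, adds its inputs over the integers and has only a few output levels. A sum of valid patterns soon leaves the permitted range, and encoding becomes a problem in its own right.

Each neuron in our model applies a monotone function to a weighted sum of its inputs, and patterns take values in $\{0,\dots,S-1\}$. Hopfield's network [2] stores on the order of $n/\log n$ random patterns of length $n$ [3]. Kumar, Salavati and Shokrollahi [1] obtained exponentially many by storing the solutions of

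$$Hx=b, \tag{1}$$

where $H$ is an $m\times n$ matrix of zeros and ones, with $d_p$ ones per column and $d_c$ per row. Their distance and recall guarantees need expansion: every set of at most $\alpha n$ pattern neurons must have at least $\beta d_p$ neighboring constraints per member, with $\beta>1/2$.

The patterns in [1] are counted by the pigeonhole principle. The authors observe that the integer solutions of (1) form a translate of a lattice. They suggest that simple neural operations can therefore generate patterns from random symbols, and they defer the details. The difficulty is to find lattice points that lie inside the box.

Later work does not remove this difficulty. In [4], [5], patterns are obtained by multiplying an information vector by a sparse integer matrix. Exponentially many such patterns have minimum distance $O(S)$ (Lemma 7 below). Mazumdar and Rawat [6] correct $n/\mathrm{polylog}\,n$ adversarial errors, but their patterns are either real-valued or again obtained by counting. Exhaustive search on disjoint short blocks gives only logarithmic distance in polynomial time.

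Memories based on parity checks, as in [7], can use finite-field encoders, but these do not carry over to expanders. If checks modulo 2 are written in the form (1) with slack variables, then adding 2 to one coordinate and adjusting the slacks gives a sparse kernel vector. This is incompatible with $\beta>1/2$. Even over $\mathbb F_2$, linear-time encoding is available for special families [8] and is not known for general sparse checks [9]. For lattices, the usual tool is to round the coefficients in a basis one after another [10], [11]. We know of no earlier efficient generator of exponentially many solutions of (1), over a constant or logarithmic alphabet, when sets of nearly linear size expand.

In this paper we design the expander and the generator together. For any $\beta<1$, any fixed upper bound on $m/n$, and infinitely many $n$, we encode at least $n/54$ bits into a pattern (Theorem 3). Three levels suffice for $\alpha=\Omega(1/\log n)$. For constant $\alpha$, it suffices to use $O(\log n)$ levels and a randomized network of linear size. In the other direction, we show that every sequential generator with a fixed alphabet must lose the factor $\log n$ (Theorem 4). The constructions do not apply to a randomly drawn $H$, and the converse does not apply to all polynomial-time generators.

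Several ingredients are borrowed. Passing a shrinking syndrome along a cascade of expanders is Spielman's idea [8]. Our basic expander follows the construction and analysis of Golowich [12] and of Cohen, Roth and Ta-Shma [13], arranged so that it preserves periodicity. The rounding argument is that of Beck and Fiala [14]. The new step is to shrink the *period* of the syndrome while keeping its length fixed. This preserves expansion, and it also dilutes rounding errors enough to keep all values bounded.

## II. THE STORAGE AND GENERATION PROCESS

Let $\mathcal X$ be the set of solutions of (1) in $\{0,\dots,S-1\}^n$.

*Definition 1:* A *generator* is an injective map $w\mapsto x(w)$ from $\{0,1\}^k$ to $\mathcal X$. Its *distance* $\Delta$ is the least Hamming distance between two of its outputs.

*Definition 2:* Let $\mathcal U_j$ be the real span of all differences $x(w)-x(w')$ in which $w$ and $w'$ differ only in their last $j$ bits. For a positive integer $C$, the generator is *$C$-sequential* if $\dim\mathcal U_j\le Cj$ for $1\le j\le k$.

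For example, let $g_1,\dots,g_k$ be lattice vectors and let $x=x_0+\sum_i c_ig_i$, where $c_i$ is an arbitrary function of $w_1,\dots,w_i$. Such a generator is 1-sequential. This covers successive rounding under the rule $c_i\equiv w_i \pmod 2$, in any basis.

We now describe our network. Fix $\beta\in(1/2,1)$ and $\varepsilon>0$. Implied constants in the construction may depend on both. Choose a power $\kappa$ of 3 and a power $q$ of 9 such that, with $d=\kappa(\kappa+1)$ and $K=9q^2$,

$$(\kappa-1)(\kappa-2)\ge\beta(d+1),\qquad \sqrt q\ge 36d^2,\qquad K\ge 1/\varepsilon. \tag{2}$$

A further constant $D$, a power of $q$ divisible by $K$, is fixed in Lemma 1. For a large integer $L$ and $0\le\ell\le L$, put

$$N_\ell=Dq^\ell,\qquad M_\ell=N_\ell/K,\qquad N=N_L,\qquad M=M_L.$$

We call vectors in $\mathbb R^N$ *signals* and vectors in $\mathbb R^M$ *syndromes*, and we index both from zero. A signal has *resolution* $\ell$ if it is periodic with period $N_\ell$. A syndrome has resolution $\ell$ if it is periodic with period $M_\ell$. Periods need not be minimal.

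We use two $M\times N$ matrices: $A$, with entries in $\{0,1\}$, and $B$, with entries in $\{0,\pm1\}$. Each has $d$ nonzero entries per column and $Kd$ per row. For some constant $\gamma>0$, they have the following properties.

- **(P1)** In either matrix, every set $X$ of at most $\gamma N$ columns has nonzero entries in at least $\beta(d+1)|X|$ rows.
- **(P2)** If $y$ has resolution $\ell$, then so does $Ay$.
- **(P3)** If $y$ has resolution 0, then $By=0$.

Divide a signal into *cells* of $9q$ consecutive positions. Divide each cell into nine *bands* of $q$ positions, numbered $0,\dots,8$. There are $qM$ cells, and we write their numbers as $c+aM$ with $0\le c<M$ and $0\le a<q$.

Consider the $M\times N$ matrix that joins each position of cell $c+aM$ to row $c$ only. The weight is $1$ in bands 0 and 2, and $(-1)^a$ in the other bands. Write this matrix as $J+J'$, where $J'$ keeps the columns in bands 2 and 3 and $J$ keeps the rest.

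For an integer $T$ with $2\le T\le 2L$, take signals $z_t,z'_t$ indexed by $t\in\mathbb Z_T$, and impose

$$Az_t+Jz_{t+1}+J'z'_{t+1}=0,\qquad Bz'_t+J'z_{t+1}+Jz'_{t+1}=0. \tag{3}$$

Write this system as $(H_+-H_-)z=0$, where $H_+$ and $H_-$ are 0/1 matrices with disjoint supports. For odd $S$, the memory and its patterns are

$$H=\begin{pmatrix}H_+&H_-\\ H_-&H_+\end{pmatrix},\qquad x=\frac{S-1}{2}\mathbf 1+\begin{pmatrix}z\\-z\end{pmatrix},\qquad b=\frac{S-1}{2}H\mathbf 1. \tag{4}$$

Thus $n=4TN$ and $m=4TM$. Every integer solution of (3) with $\|z\|_\infty\le (S-1)/2$ gives a pattern in $\mathcal X$.

The generator runs in steps $\tau=0,\dots,R$, where

$$R=L+\lceil T/3\rceil-1,\qquad \ell_\tau=\min(L,R-\tau).$$

Note that $R\le 2L-2$ for $L\ge3$. Step $\tau$ produces a signal $y_\tau=p_\tau+r_\tau$ of resolution $\ell_\tau$, and passes on the syndrome $s_{\tau+1}=Ay_\tau$. We start with $s_0=0$ and $r_0=0$. The symbols $u,u'$ below are *auxiliary symbols*. They are chosen afresh at each use, by rules given in Section III-B.

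- *Information:* If $\tau\ge T$, set $p_\tau=0$. Otherwise, for each position $j<N_{\ell_\tau}$ in band 4 or 5, read the next bit $w_i$ and choose $u\in\{0,1\}$. Set $p_\tau(j)=(2u-1)w_i$ and $p_\tau(j+2q)=-p_\tau(j)$. Put zeros in the other bands and extend periodically.

- *Cancellation:* If $\tau\ge1$, then $s_\tau$ has resolution $\ell=\ell_{\tau-1}\ge1$ by (P2). For each $c<M_\ell$, choose $u,u'\in\{0,\dots,q-1\}$ and define
$$h=\Big\lfloor\frac{u-s_\tau(c)}q\Big\rfloor,\qquad h'=-s_\tau(c)-qh,\qquad \phi_i(g)=\Big\lfloor\frac{g+i+u'}q\Big\rfloor-\Big\lfloor\frac{i+u'}q\Big\rfloor. \tag{5}$$
In every cell whose number is congruent to $c$ modulo $M_\ell$, write $\phi_i(h)$ at position $i$ of band 0 and $\phi_i(h')$ at position $i$ of band 1, for $0\le i<q$. The other bands are zero. This signal is $r_\tau$. Its period is $9qM_\ell=N_\ell/q$, so it has resolution $\min(L-1,R-\tau)$.

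- *Termination:* After step $R$, apply the cancellation rule to $s_{R+1}$ with $\ell=0$, using bands 2 and 3 in place of bands 0 and 1. Call the result $y'$. It has period $D/q$, and hence resolution 0.

Finally, let $z_t$ be the sum of the $y_\tau$ with $\tau\equiv t\pmod T$. Let $z'_t=y'$ for $t\equiv R+1\pmod T$, and $z'_t=0$ otherwise. The output is the vector $x$ in (4).

## III. ANALYSIS OF THE PROPOSED GENERATOR

We first show that $H$ is an expander and that the outputs satisfy (1). We then bound the number of levels used, which is the main point.

### A. Number of Patterns and Distance Properties

*Definition 3:* A bipartite graph is *$(d_p,d_c)$-regular* if its pattern nodes have degree $d_p$ and its constraint nodes have degree $d_c$. With $n$ pattern nodes, it is an *$(\alpha n,\beta d_p)$-expander* if every set $X$ of at most $\alpha n$ pattern nodes has a neighborhood of size $|\mathcal N(X)|\ge\beta d_p|X|$.

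We need two known facts. The first is from [15] and is also Theorem 1 of [1]. The second goes back to [16]; see [17, Sec. 8].

*Theorem 1:* (i) Fix $d_2\ge d_1\ge3$ and $\beta_1<1-1/d_1$. There is $\theta>0$ such that a random simple $(d_1,d_2)$-regular graph with $D$ pattern nodes is a $(\theta D,\beta_1d_1)$-expander with probability tending to 1 as $D\to\infty$.

(ii) For every $g\ge2$, join each $(v_1,v_2)\in\mathbb Z_g^2$ to the eight points
$$(v_1\pm2v_2,v_2),\quad (v_1\pm(2v_2+1),v_2),\quad (v_1,v_2\pm2v_1),\quad (v_1,v_2\pm(2v_1+1)).$$
The second largest adjacency eigenvalue of this multigraph is at most $5\sqrt2$.

*Lemma 1:* There are constants $D$ and $\gamma>0$ such that, for all large $L$, matrices $A$ and $B$ as in Section II can be constructed in time polynomial in $N$.

*Proof:* Apply Theorem 1(i) with $d_1=\kappa+1$, $d_2=Kd$ and $\beta_1d_1=\kappa-1$. This gives $\theta>0$ and, for each large $D$ divisible by $K\kappa$, a *gadget* with $D$ pattern nodes and $D/(K\kappa)$ constraint nodes. In the gadget, sets of size at most $\theta D$ expand by the factor $\kappa-1$.

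Choose an integer $\nu$ with $0.9^{2\nu}\le\theta/\kappa^2$. Let $D$ be a power of $q$ so large that the gadget exists and both $K\kappa$ and $9^{\nu\kappa}$ divide $D$. This is possible because all these numbers are powers of 3. The gadget has constant size and can be found by search.

Put $q_0=\sqrt q$ and $V=(\mathbb Z/q_0^L\mathbb Z)^2$, so that $|V|=q^L$. Add the identity to the eight permutations of $V$ in Theorem 1(ii). The averaging operator of these nine maps has all nontrivial eigenvalues in $[-7/9,\,0.9]$. Let $W$ be its $\nu$-th power, which averages over a list $\Gamma$ of $9^\nu$ permutations. Give each pattern node $o$ of the gadget a tuple $(g_{o,1},\dots,g_{o,\kappa})\in\Gamma^\kappa$, using all tuples equally often.

The columns of $A$ are the pairs $(o,v)$ with $v\in V$. The rows are the triples $(i,o',v')$, where $1\le i\le\kappa$, $o'$ is a constraint node of the gadget, and $v'\in V$. Join $(o,v)$ to $(i,o',g_{o,i}v)$ whenever $o$ and $o'$ are adjacent in the gadget. The dimensions and degrees are as required.

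For fixed $(i,v')$, call the $D$ columns with $g_{o,i}v=v'$ a *cloud*. Together with the rows $(i,\cdot,v')$, they form a copy of the gadget. For each $i$ the clouds partition the columns, and different clouds use disjoint sets of rows.

Let $X$ be a set of at most $\theta^2N/\kappa^2$ columns. Call a cloud *crowded* if it contains more than $\theta D$ members of $X$. Let $\Omega_i$ be the set of $v'$ for which $(i,v')$ is crowded. Then
$$|\Omega_i|\le\frac{|X|}{\theta D}\le\frac{\theta|V|}{\kappa^2}.$$
For $i\ne i'$, the number of columns whose $i$-th and $i'$-th clouds are both crowded is
$$D\langle W\mathbf 1_{\Omega_i},W\mathbf 1_{\Omega_{i'}}\rangle\le D\Big(\frac{|\Omega_i||\Omega_{i'}|}{|V|}+0.9^{2\nu}\sqrt{|\Omega_i||\Omega_{i'}|}\Big)\le\frac{2|X|}{\kappa^2}.$$
The sum over unordered pairs $\{i,i'\}$ is at most $|X|$. A column lying in $c$ crowded clouds contributes $\binom c2$ to this sum, and $c\le1+\binom c2$. Hence at most $2|X|$ of the $\kappa|X|$ incidences between $X$ and clouds involve crowded clouds. The other clouds supply at least $(\kappa-1)(\kappa-2)|X|$ neighbors, which is at least $\beta(d+1)|X|$ by (2).

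For (P2), give each $v\in V$ the number $\#v$ obtained by interleaving the base-$q_0$ digits of its two coordinates. Two points are then congruent modulo $q_0^\ell$ exactly when their numbers are congruent modulo $q^\ell$. Number the nodes $o$ from 0 to $D-1$, and the pairs $(i,o')$ by $\iota=0,\dots,D/K-1$. Give column $(o,v)$ the index $o+D\cdot\#v$, and row $(i,o',v')$ the index $\iota+(D/K)\cdot\#v'$.

Resolution $\ell$ now means that a vector depends on its argument in $V$ only modulo $q_0^\ell$. We have
$$(Ay)(i,o',v')=\sum_{o\text{ adjacent to }o'}y(o,g_{o,i}^{-1}v').$$
Each $g_{o,i}^{-1}$ is affine with integer coefficients, so it respects congruences. This proves (P2).

To construct $B$, write $D=q^{L_0}$. Each residue class of columns modulo $D$ has $N_{L-L_0}$ members. On each class, place a separate copy of the matrix $A$ built for the parameter $L-L_0$. Then negate half of the nonzero entries of every row, which is possible since $d$ is even. A signal of resolution 0 is constant on each class, so (P3) holds. Both matrices satisfy (P1) with $\gamma=\theta^2/(\kappa^2D)$. ∎

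*Theorem 2:* The matrix $H$ in (4) is regular with $d_p=d+1$ and $d_c=Kd_p$, and $m/n\le\varepsilon$. It is an $(\alpha n,\beta d_p)$-expander with $\alpha=\gamma/(4T)$. Distinct solutions of (1) differ in more than $\alpha n$ positions.

*Proof:* The matrix $J+J'$ has one nonzero entry per column and $K$ per row. Since $T\ge2$, the terms of each equation in (3) involve disjoint sets of variables. This gives the degrees, and $m/n=1/K$.

Every signal in (3) has its own copy of $A$ or $B$, and these copies occupy disjoint rows. By (P1), sets of at most $\gamma N=\alpha n$ variables of (3) therefore expand by the factor $\beta d_p$.

Each variable and each equation of (3) has two copies in $H$. Let $X$ be a set of at most $\alpha n$ columns of $H$. Let $X_1$ consist of the variables with at least one copy in $X$, and $X_2$ of those with both copies in $X$. Then $X$ is adjacent to a copy of each equation in $\mathcal N(X_1)$, and to both copies of each equation in $\mathcal N(X_2)$. Hence
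$$|\mathcal N(X)|\ge|\mathcal N(X_1)|+|\mathcal N(X_2)|\ge\beta d_p|X|.$$
As $\beta>1/2$, a nonempty such $X$ has a neighbor adjacent to exactly one of its members. So $X$ is not the support of a kernel vector. ∎

The next proofs use Hermite's identity, $\sum_{i=0}^{q-1}\lfloor(g+i)/q\rfloor=g$ for integer $g$. It shows that $\sum_i\phi_i(g)=g$, and that the average of $\phi_i(g)$ over $u'$ is $g/q$. We also have $\phi_i(g)\in\{\lfloor g/q\rfloor,\lceil g/q\rceil\}$ and $|h'|<q$ in (5).

*Lemma 2:* For every choice of the auxiliary symbols, the output is an integer solution of (1) and determines $w$. The number of bits read is $k\ge n/54$.

*Proof:* The $q$ cells joined to row $c$ carry identical values of $r_\tau$. Their weights sum to $q$ in band 0. Since $q$ is odd, they sum to 1 in band 1. Hence $(Jr_\tau)(c)=qh+h'=-s_\tau(c)$. In the same way, $J'y'=-s_{R+1}$. Paired entries of $p_\tau$ cancel, so $Jp_\tau=0$. The left side of the first equation in (3) is thus
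$$\sum_{0\le\tau\le R,\ \tau\equiv t}s_{\tau+1}\ -\sum_{1\le\tau\le R+1,\ \tau\equiv t+1}s_\tau=0.$$
The second equation holds because $By'=0$ by (P3), and $J'y_\tau=Jy'=0$ by the choice of bands.

Each $z_t$ receives information in at most one step, so the bits are the absolute values of its entries in bands 4 and 5. The first $\lceil T/3\rceil$ steps each read $2N/9$ bits. Therefore $k\ge2TN/27=n/54$. ∎

### B. Number of Levels

With arbitrary auxiliary symbols, the syndromes could grow by a constant factor at each step. We control them in two stages. First we show that the effect of any single choice decays geometrically. Then we make the choices so that their effects nearly cancel.

Let $P$ be the linear map that sends a syndrome $s$ to the signal equal to $-s(c)/q^2$ on band 0 of each cell $c+aM$, and zero elsewhere. Put $G=AP$ and $\Xi_\tau=y_\tau-Ps_\tau$. Then $s_{\tau+1}=Gs_\tau+A\Xi_\tau$, and so

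$$s_\tau=\sum_{\sigma<\tau}G^{\tau-1-\sigma}A\,\Xi_\sigma,\qquad 0\le\tau\le R+1. \tag{6}$$

We split $\Xi_\tau$ into *atoms* with disjoint sets of positions. An information atom is the part of $p_\tau$ that belongs to one bit. A cancellation atom is the part of $r_\tau-Ps_\tau$ that belongs to one index $c$ in (5). Given the bits and the earlier steps, each atom depends only on its own auxiliary symbols. Atoms have three further properties.

1. *An atom has mean zero when its auxiliary symbols are uniform.* This is clear for information atoms. In (5), the means of $h$ and $h'$ are $-s_\tau(c)/q$ and 0. So the means of $\phi_i(h)$ and $\phi_i(h')$ are $-s_\tau(c)/q^2$ and 0.

2. *An atom occupies at most $2q$ positions per period, with entries of absolute value at most 1.* In band 0, $|\phi_i(h)+s_\tau(c)/q^2|\le(1-1/q)+|h'|/q^2<1$. In band 1, the bound follows from $|h'|<q$.

3. *An atom of step $\sigma$ has resolution $\ell$ with $R-\sigma\le2\ell$.* Indeed, $\ell$ is $\min(L,R-\sigma)$ or $\min(L-1,R-\sigma)$, according to the kind of atom, and $R\le2L-2$.

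Put $\rho=d/\sqrt q$. By (2), $9d\rho\le1/4$.

*Lemma 3:* Let $\xi$ be a signal of resolution $\ell$ whose $\ell_1$ norm over one period is at most $2q$. For $0\le i\le2\ell$, the syndrome $G^iA\xi$ has resolution $\ell'=\max(\ell-i,0)$. Its $\ell_1$ norm over a period of length $M_{\ell'}$ is at most $2qd\rho^i$.

*Proof:* The map $P$ takes period $M_j$ to period $N_j/q$. By (P2), each application of $G$ therefore lowers the resolution by one until it reaches 0, where it stays.

The absolute column sums of $P$ and $A$ are 1 and $d$. The signal $\xi$ consists of $q^{L-\ell}$ periods, so the full $\ell_1$ norm of $G^iA\xi$ is at most $2q\,d^{i+1}q^{L-\ell}$. This norm is shared equally among $q^{L-\ell'}$ periods. Finally, $\ell-\ell'=\min(i,\ell)\ge i/2$. ∎

The following form of the Beck–Fiala theorem [14] makes the choices. We include the standard proof.

*Lemma 4:* Suppose we are given random vectors with explicit finite rational distributions. Suppose each has mean zero and $\ell_1$ norm always at most $\Lambda$. In polynomial time we can select one outcome of each so that the sum of the selected outcomes has $\ell_\infty$ norm at most $2\Lambda$.

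*Proof:* Give each outcome a non-negative weight. Require the weights of each vector to sum to 1, and each coordinate of the weighted sum of all outcomes to vanish. The given probabilities satisfy these equations.

Find a vertex of this polytope, and permanently fix the weights that are integers. Suppose that $f>0$ weights are fractional. They belong to at most $f/2$ vectors. Since we are at a vertex, at least $f/2$ coordinate equations are still in force.

The outcomes with fractional weights have total $\ell_1$ norm at most $f\Lambda$. So in some coordinate still in force, their absolute values sum to at most $2\Lambda$. Discard that equation and repeat. No weight can later change by more than 1, so that coordinate ends with absolute value at most $2\Lambda$. Each round discards an equation, and the process stops with integer weights. ∎

*Lemma 5:* The auxiliary symbols can be chosen in deterministic polynomial time so that all $y_\tau$ and $y'$ have entries in $\{0,\pm1\}$. The choices in a step depend only on bits read in that step or earlier.

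*Proof:* In step $\sigma$, treat the two kinds of atoms separately. To an atom $\xi$ of resolution $\ell$, associate the vector that lists the first $M_{\max(\ell-i,0)}$ entries of $2^iG^iA\xi$, for each $i=0,\dots,R-\sigma$. Under uniform auxiliary symbols this vector has mean zero. By Lemma 3, its $\ell_1$ norm is at most $2qd\sum_i(2\rho)^i\le4qd$.

Apply Lemma 4 to the atoms of each kind. Their associated vectors then have a sum of $\ell_\infty$ norm at most $8qd$. By periodicity,
$$\|G^iA\,\Xi_\sigma\|_\infty\le16qd\,2^{-i}\qquad(0\le i\le R-\sigma).$$
Now (6) gives $\|s_\tau\|_\infty\le32qd\le q^2$ for all $\tau\le R+1$. Hence $|h|\le q$ in (5), and every $\phi_i(h)$ and $\phi_i(h')$ lies in $\{0,\pm1\}$. This includes the termination, where we take $u=u'=0$.

All the numbers involved have $O(\log n)$ bits, and each atom has at most $q^2$ outcomes. So the running time is polynomial. ∎

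If more levels are allowed, no optimization is needed.

*Lemma 6:* Fix $w$, and let the auxiliary symbols be independent and uniform. Let $Z$ be an entry of some $s_\tau$, or an entry of the sum of the $y_\tau$ over a fixed set of steps. There is a constant $c_0$ such that $\Pr(|Z|>c_0\log n)\le n^{-3}$.

*Proof:* For an atom $\xi$, let $\bar\xi$ be the indicator vector of the positions assigned to it. This vector is not random. Fix a step $\sigma$, a row $c$ and an exponent $i\le R-\sigma$. For the atoms of this step, put $\omega_\xi=|(G^iA\bar\xi)(c)|$. The nonzero entries of $G^iA$ all have the same sign, so $|(G^iA\xi)(c)|\le\omega_\xi$.

Lemma 3 gives $\omega_\xi\le2qd\rho^i$. The absolute row sums of $G$ are at most $Kd/q^2=9d$, and the atoms occupy disjoint positions. So $\sum_\xi\omega_\xi\le Kd(9d)^i$. Multiplying these bounds gives

$$\sum_\xi\omega_\xi^2\le2qKd^2(9d\rho)^i\le2qKd^2\,4^{-i}. \tag{7}$$

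By (6) and $y_\tau=\Xi_\tau+Ps_\tau$, we can write $Z=\sum_\xi Z_\xi$, where $Z_\xi$ is a fixed linear function of the atom $\xi$. Listed in order of steps, the $Z_\xi$ are martingale differences.

For the atoms of a given step, each exponent $i$ occurs at most once in this expansion. In addition, the direct term $\Xi_\sigma$ contributes at most 1, through a single atom. By (7) and the triangle inequality, there are non-random bounds $|Z_\xi|\le e_\xi$ such that, in each step,
$$\Big(\sum_\xi e_\xi^2\Big)^{1/2}\le1+\sum_{i\ge0}\big(2qKd^2\,4^{-i}\big)^{1/2}=O(1).$$
There are at most $2L$ steps. Azuma's inequality now gives $\Pr(|Z|>\lambda)\le2\exp(-\Omega(\lambda^2/L))$, and $L=\Theta(\log n)$. ∎

### C. Choice of Parameters

It remains to choose $T$. Each $z_t$ is a sum of at most $\lceil2L/T\rceil$ signals $y_\tau$. So for every $T$ from 2 to $2L$, Theorem 2 and Lemmas 2 and 5 give a deterministic polynomial-time generator with

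$$S=2\lceil2L/T\rceil+1,\qquad \alpha=\gamma/(4T). \tag{8}$$

The two ends of this range give our main constructions.

*Theorem 3:* Fix $\beta\in(1/2,1)$ and $\varepsilon>0$. There are constants $d_p,d_c,C$ with $d_p/d_c\le\varepsilon$ such that each of the following holds for infinitely many $n$. In both cases, $H$ is a $(d_p,d_c)$-regular $(\alpha n,\beta d_p)$-expander constructible in polynomial time, and $k\ge n/54$.

(a) $S=3$ and $\alpha=\Omega(1/\log n)$. There is a deterministic polynomial-time $C$-sequential generator, and its distance is $\Omega(n/\log n)$.

(b) $S=O(\log n)$ and $\alpha=\Omega(1)$. There is a deterministic polynomial-time generator. There is also a feed-forward network with $O(n)$ neurons, depth $O(\log n)$, and bounded fan-in and weights, whose inputs are $w$ and independent uniform auxiliary symbols. Its output always satisfies (1) and determines $w$. For each $w$, with probability at least $1-1/n$, the output lies in $\mathcal X$ and all internal states have magnitude $O(\log n)$.

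*Proof:* For (a), take $T=2L$ in (8). We only need to check that the generator is sequential. Since $R<T$, every step $\sigma$ reads $2N_{\ell_\sigma}/9$ bits.

Suppose that the last $j$ bits begin in step $\tau$, and put $\Sigma=\sum_{\sigma>\tau}N_{\ell_\sigma}$. Then $\Sigma\le9j/2$ and $N_{\ell_\tau}\le q\Sigma+D$. By Lemma 5, these bits affect only $y_\tau,\dots,y_R$ and $y'$. The output is a fixed affine function of the signals, so
$$\dim\mathcal U_j\le N_{\ell_\tau}+\Sigma+D\le(5q+5+2D)\,j.$$

For (b), take $T=2$. The deterministic generator is given by (8). Now $R=L$ and $\ell_\tau=L-\tau$, and the network computes only one period of each vector.

An entry of $s_\tau$ is a sum of $Kd$ earlier values. The rules (5) use sums and the staircase function $\lfloor\cdot/q\rfloor$. An information entry is $(2u-1)w_i=2\lfloor(w_i+u)/2\rfloor-w_i$. Thus step $\tau$ needs constant depth and $O(N_{L-\tau})$ neurons, and the termination needs $O(1)$ neurons.

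Form the sums $z_t$ from the last step backwards. The partial sum $y_\tau+y_{\tau+2}+\cdots$ has resolution $L-\tau$, so it needs $N_{L-\tau}$ further neurons. The total is $O(\sum_\ell N_\ell)=O(n)$ neurons, in depth $O(L)$.

By Lemma 6 and a union bound, with probability at least $1-1/n$, all the $O(n)$ computed entries of syndromes and partial sums are $O(\log n)$. By (5), so are the remaining states and the entries of $y'$. We choose an odd $S=O(\log n)$ large enough for both generators. Lemma 2 gives the other assertions. ∎

Any recall guarantee that depends only on expansion applies to these memories. For example, on a $(3e,\beta d_p)$-expander with $\beta\ge7/8$, the iterative decoder of Jafarpour et al. [18] corrects any $e$ errors of arbitrary magnitude. This decoder is used for neural recall in [6]. It corrects $\Omega(n/\log n)$ errors in case (a) and $\Omega(n)$ errors in case (b).

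## IV. LOWER BOUNDS

The results of this section do not use (1). They hold for every injective map from $\{0,1\}^k$ to $\{0,\dots,S-1\}^n$ of the stated form. We begin with two elementary bounds, which show that the most direct use of the lattice fails. The second is the usual influence bound for monotone functions.

*Lemma 7:* If $x(w)$ is affine in $w$, then $\Delta\le(S-1)n/k$. If each $x_j$ is a monotone function of a weighted sum of the bits, then $\Delta\le(S-1)n/\sqrt k$.

*Proof:* The matrix of an affine generator has integer entries. Each column has at least $\Delta$ nonzero entries, and each row has $\ell_1$ norm at most $S-1$. This proves the first bound.

For the second, let $w$ be uniform. By monotonicity, flipping $w_i$ changes $x_j$ by $2|\mathbb E[(2w_i-1)x_j]|$ in expected absolute value. By the Bessel and Cauchy–Schwarz inequalities, the sum over $i$ is at most $2\sqrt{k\,\mathrm{Var}(x_j)}\le(S-1)\sqrt k$. The sum over both $i$ and $j$ is at least $k\Delta$. ∎

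For fixed $S$ and $k=\Omega(n)$, an affine map thus has constant distance, and one layer of neurons has distance $O(\sqrt n)$. Sequential generators do much better, but they too have a limit. Roughly, each constant-factor increase in the number of unread bits accounts for variance $\Omega(\Delta)$ in the output, while the box allows only $O(S^2n)$ in total.

*Theorem 4:* Every $C$-sequential generator with $k$ input bits and distance $\Delta$ satisfies
$$\Delta\Big\lfloor\frac{\log k}{\log(16C)}\Big\rfloor\le11\,(S-1)^2\,n.$$

*Proof:* Put $\lambda=16C$, $t^*=\lfloor\log k/\log\lambda\rfloor$ and $j_t=\lambda^t$ for $0\le t\le t^*$. Let $w$ be uniform. Let $\mu_t$ be the average of $x(w)$ over the last $j_t$ bits, with the other bits held fixed. Set $\mu_{-1}=x(w)$ and $Y_t=\mu_{t-1}-\mu_t$.

Both terms of $Y_t$ are averages of outputs whose inputs agree outside the last $j_t$ bits. Hence $Y_t\in\mathcal U_{j_t}$. The $Y_t$ are orthogonal martingale increments, so in the Euclidean norm

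$$\sum_{t=0}^{t^*}\mathbb E\|Y_t\|^2\le\sum_{j=1}^n\mathrm{Var}(x_j)\le\frac{(S-1)^2n}4. \tag{9}$$

For $1\le t\le t^*$, define $Z_t=\sum_{i=0}^t4^{i-t}\|Y_i\|^2$. We claim that $\mathbb EZ_t>\Delta/32$.

Suppose not. Fix all but the last $j_t$ bits so that the conditional mean of $Z_t$ is at most $\Delta/32$. This also fixes $\mu_t$. Put $\eta=\sqrt\Delta/4$. By Markov's inequality, at least $2^{j_t-1}$ completions of the input have $Z_t\le\eta^2$. For these completions,
$$\|Y_i\|\le2^{t-i}\eta\qquad(0\le i\le t).$$

For each $i<t$, take a maximal $2^{i-t}\eta$-separated subset of the ball of radius $2^{t-i}\eta$ in $\mathcal U_{j_i}$. By comparing volumes, it has at most
$$(1+2\cdot4^{t-i})^{Cj_i}\le2^{4(t-i)Cj_i}$$
points. Label each of our completions by the points of these sets nearest to $Y_0,\dots,Y_{t-1}$.

Since $x=\mu_t+\sum_{i\le t}Y_i$, two completions with the same label have outputs at Euclidean distance at most
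$$2\eta+2\eta\sum_{i<t}2^{i-t}<4\eta=\sqrt\Delta.$$
Distinct outputs are integer vectors that differ in at least $\Delta$ places, so they are at least $\sqrt\Delta$ apart. All the labels are therefore distinct. Counting them gives
$$j_t-1\le4C\sum_{i<t}(t-i)j_i\le\frac{4C\lambda}{(\lambda-1)^2}\,j_t<\frac{j_t}3.$$
This is impossible because $j_t\ge16$, and the claim follows.

Summing the claim over $t$ and using (9), we obtain
$$\frac{t^*\Delta}{32}\le\frac43\sum_{i=0}^{t^*}\mathbb E\|Y_i\|^2\le\frac{(S-1)^2n}3.\qquad∎$$

*Corollary 1:* Fix $S\ge3$ and a sufficiently large constant $C$. Consider memories of the form (1) that have a $C$-sequential generator with $k\ge n/54$. Their minimum distance and the number of worst-case errors they can correct are $O(n/\log n)$. For infinitely many $n$, both orders are attained on a constant-degree expander with a polynomial-time generator.

*Proof:* The upper bound is Theorem 4. For attainment, use Theorem 3(a) with $\beta=7/8$, on three of the $S$ levels, together with the decoder of [18]. ∎

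## V. CONCLUSION

On suitably designed expanders, exponentially many patterns of the memory in [1] can be generated efficiently. The price is a factor $\log n$, paid either in the distance or in the number of levels. For sequential generators with a fixed alphabet, the loss in distance is unavoidable. Indeed, with fixed $S$ and $k=\Omega(n)$, Theorem 4 shows that linear distance requires $C=n^{\Omega(1)}$.

Three questions remain open. We do not know whether a non-sequential polynomial-time generator can have $S$ and $\alpha$ both constant. We do not know whether the $\Omega(\sqrt{\log n})$ levels that Theorem 4 demands for linear distance and constant $C$ are also enough. Finally, we have no generator for a random regular $H$, which is the choice made in [1]. Our degrees are large constants, and neither they nor the rate $1/54$ have been optimized.
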